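# Wide Hebbian gating circuits: a selection law for stimulus groupings and a noise threshold in a context association task

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask which solution the Hebbian algorithm of Zhu, Paschalidis and Hasselmo selects as the number $m$ of hidden neurons grows, with the task, the stepsize $\alpha$ and the noise strength $U\le1$ fixed. Consider a two-response task satisfying a nondegeneracy and connectivity assumption, and suppose $U+\alpha>1$. We prove that a grouping of the stimuli onto neurons is learned with probability of order $m^{\kappa^*-\kappa}$. Here $\kappa$ is the number of context synapses the grouping needs minus the number of neurons it uses, and $\kappa^*$ is the minimum of $\kappa$. Learning takes order $m^{\kappa^*+1}$ iterations, in probability. On those authors' generalization test the condition is sharp: the probability of perfect generalization tends to one if and only if $U+\alpha>1$.**

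## I. Introduction

A learner who finds that two stimuli call for the same responses in some contexts can transfer what it knows about one to the other. A neural circuit can do this by routing both stimuli through the same neuron. A circuit with many spare neurons, however, is under no evident pressure to share any of them.

Building on a gating model of Hasselmo and Stern [1], Zhu, Paschalidis and Hasselmo [2] studied a circuit trained by Long-Term Potentiation (LTP) and Long-Term Depression (LTD). They proved convergence on a task with four stimuli and four contexts. In simulations with four inputs withheld, accuracy fell as the number $m$ of hidden neurons grew, which they attributed to the complexity of the model. Their theorem does not say which solution is reached, or when.

We answer both questions as $m\to\infty$, for tasks satisfying Assumption 1 below, provided the noise strength $U$ and stepsize $\alpha$ satisfy $U+\alpha>1$. The circuit then minimizes an explicit cost, and each additional unit of cost makes a solution rarer by a factor of order $m$. On the test of [2], generalization fails with probability only $\Theta(1/m)$, so width by itself is no obstacle. If $U+\alpha\le1$, the failure probability on that test stays bounded away from zero. The parameters used in [2], $\alpha=0.3$ and $U=0.7$, lie exactly on the boundary and belong to the second case.

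The closest general work concerns the *volume hypothesis*, which holds that training finds solutions resembling a random network conditioned to fit the data [3], [4]. Such random networks provably generalize when a small teacher network exists [5], [6]. Those theorems do not analyze a local learning rule, and the evidence for gradient training is empirical and mixed [7], [8]. Our selection law agrees, up to constant factors, with the law of a random circuit fitting the data. It thus proves a form of the hypothesis for a rule that was not designed as a sampler, and the threshold shows where that form fails. Related results establish a bias toward shared pathways for gradient training of gated linear networks [9], and convergence rates for a Hebbian rule at a single output neuron [10].

Selecting states by counting rare events is familiar from stochastic stability [11]. Here the state space grows with $m$, so we instead bound the joint occurrence of sets of synapses, in the spirit of correlation bounds in statistical mechanics [12].

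Section II states the model. Section III proves the selection law and derives a graph criterion for generalization. Section IV establishes the threshold, and Section V concludes.

## II. Notation and Problem Setup

Vectors are boldfaced, $w(j)$ is the $j$th entry of $\mathbf w$, and $\mathbf e_j$ is the $j$th unit vector. All estimates are for sufficiently large $m$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on the task, the input distribution, $\alpha$, $U$, and the size of any set declared bounded. They never depend on $m$ or on the current weights.

### A. Learning task

Let $\mathcal S$ and $\mathcal C$ be finite sets of stimuli and contexts, and let $y(s,c)\in\{X,Y\}$ be the correct response. Training inputs are drawn independently from a fixed distribution with support $\mathcal D\subseteq\mathcal S\times\mathcal C$ and smallest positive probability $p$. Write $\mathcal C(s)=\{c:(s,c)\in\mathcal D\}$ and $\mathcal C(G)=\bigcup_{s\in G}\mathcal C(s)$. Two stimuli *conflict* if they require different responses in a context in which both are trained.

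**Assumption 1** *Every stimulus is trained in at least two contexts. Every context occurs in $\mathcal D$ with both responses. The graph on $\mathcal S$ joining conflicting stimuli is connected.*

**Definition 2** *A* grouping *is a partition $\mathcal P$ of $\mathcal S$ in which no block contains two conflicting stimuli. Its* cost *is*
$$\kappa(\mathcal P)=\sum_{G\in\mathcal P}\big(|\mathcal C(G)|-1\big).$$
*The least cost of a grouping is denoted by $\kappa^*$.*

Merging two compatible blocks that share $n$ contexts changes the cost by $1-n$. Sharing a neuron therefore pays exactly when $n\ge2$.

### B. Neural circuit model

We use the model of [2], written column by column. There are $m$ hidden neurons, two of which are identified with $X$ and $Y$. Each stimulus has a column $\mathbf u_s\in[0,1]^m$. Each neuron $j$ has a column $\mathbf v_{j,c}\in[0,1]^m$ for each context $c$. In the notation of [2], these are the stimulus columns of $\mathbf W_1$ and the context columns of $\mathbf W_j$.

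To find the *winner* of a column, add fresh independent noise, uniform on $[0,U)$, to each entry and take the index of the largest result. Here $0<U\le1$. On input $(s,c)$, the stimulus *picks* the winner $j$ of $\mathbf u_s$, and the output $r$ is the winner of $\mathbf v_{j,c}$. We say that $s$ *can pick* $j$ if this has positive probability.

### C. Learning algorithm

All weights start at zero, and $0<\alpha<1$. Each step presents one training input.

- If $r=y(s,c)$, the step is a *success*. The entries $u_s(j)$ and $v_{j,c}(r)$ increase by $\alpha$ (LTP).
- Otherwise it is an *error*. All entries of $\mathbf u_s$ and $\mathbf v_{j,c}$ decrease by $\alpha$ (LTD).

The weights are then projected onto $[0,1]$. The collection of all weights is the *state*.

**Definition 3** *A stimulus is* reliable *if none of its training inputs can produce an error. Let $T$ be the first time at which all stimuli are reliable. The circuit* learns *$\mathcal P$ if $T<\infty$ and, at time $T$, each stimulus can be assigned a neuron it can pick so that the induced partition is $\mathcal P$. It* generalizes *if $T<\infty$ and, at time $T$, it answers every input in $\mathcal S\times\mathcal C$ correctly with probability one.*

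A state is *clean* for $\mathcal P$ if there are distinct neurons $j_G$, $G\in\mathcal P$, such that
$$\mathbf u_s=\mathbf e_{j_G},\qquad \mathbf v_{j_G,c}=\mathbf e_{y(s,c)}\qquad(s\in G,\ c\in\mathcal C(s)),$$
and all other columns are zero. We also use this term, and the cost $\kappa$, for families of disjoint conflict-free blocks that do not cover $\mathcal S$.

## III. Main Results

Put $N=\lceil1/\alpha\rceil$. Then $N$ consecutive decreases bring any column to zero, and $N$ consecutive increases *saturate* any entry at $1$. All weights lie in the finite set of numbers in $[0,1]$ of the form $k\alpha$ or $1-k\alpha$, with $k$ an integer. Fix $\delta\in(0,U]$ such that every positive weight is at least $\delta$, and every difference of two weights that is less than $U$ is at most $U-\delta$.

**Lemma 4** *Let $\mathbf w$ be a column.*

*(a) A zero entry wins with probability at most $1/m$, and a largest entry with probability at least $1/m$. An entry no larger than some other entry wins with probability at most $1/2$. If only one entry is positive, it wins with probability at least $\delta$, and surely if it is at least $U$.*

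*(b) Entry $j$ can win if and only if $\max_l w(l)-w(j)<U$. In that case it beats all other entries of any given bounded set with probability $\Omega(1)$.*

*(c) LTD removes no possible winner, and LTP adds none. Hence errors never make a stimulus reliable, and successes never make one unreliable.*

*Proof:* Exchanging two noise variables shows that a larger entry wins at least as often as a smaller one. A sole positive entry $w(j)$ wins whenever its noise exceeds $U-w(j)$. This gives (a). The criterion in (b) is immediate. For the bound, let the noise at $j$ exceed $U-\delta/2$ and the other noises in the set be below $\delta/2$. For (c), LTD does not increase the gap between any entry and the maximum, and LTP does not decrease that gap for any entry other than the winner. ■

After time $T$, therefore, no weight decreases and the sets of possible winners can only shrink. In particular, reaching a clean state for a grouping implies learning it.

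**Definition 5** *A* synapse *is a triple $(j,c,r)$ with $r\in\{X,Y\}$. It is* present*, and $j$* carries *it, if $v_{j,c}(r)>0$. A* birth *is a step at which an absent synapse becomes present. Neuron $j$ is* complete *for $s$ if it carries $(j,c,y(s,c))$ for every $c\in\mathcal C(s)$. Given a set $\mathcal J$ of neurons, a* contact *is a step at which a stimulus $s$ picks some $j\in\mathcal J$ with $u_s(j)=0$. Births and contacts are called* special *steps.*

Only the entries $X$ and $Y$ of a context column can be positive. A reliable stimulus can pick only neurons that are complete for it. Given the past, the input and the picked neuron, a birth has probability at most $1/m$. Thus a step is special with conditional probability at most $(|\mathcal J|+1)/m$.

Suppose that a success leaves its two reinforced entries as the only positive entries of their columns. With probability at least $(p\delta^2)^N$, the next $N$ steps repeat that success and saturate both entries. We call this *consolidation*.

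**Lemma 6** *Let $\mathcal J$ be bounded, and suppose that no neuron outside $\mathcal J$ is complete for $s$.*

*(a) If $s$ can pick a neuron outside $\mathcal J$, then with probability $\Omega(1)$ the next $N$ steps are errors of $s$ at neurons outside $\mathcal J$.*

*(b) If $s$ is unreliable, then with probability $\Omega(1)$ the next $N$ steps are errors of $s$, none of them a contact.*

*(c) Suppose $\mathbf u_s$ vanishes on $\mathcal J$, and let $c\in\mathcal C(s)$ and $j\in\mathcal J$. With probability $\Omega(1)$, the first special step comes within $2m$ steps, presents $(s,c)$ with $\mathbf u_s=\mathbf0$, and picks $j$. The target $j$ may depend on the state at that step, and the output noise of that step is left unconditioned.*

*Proof:* (a) By Lemma 4(b), the winner of $\mathbf u_s$ lies outside $\mathcal J$ with probability $\Omega(1)$. The input is independent of this winner. With probability at least $p$ it is $s$ in a context whose required synapse the winner lacks, and an error then has probability at least $1-1/m$. By Lemma 4(c) the hypotheses persist, so we can repeat the argument $N$ times.

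(b) Suppose $s$ can pick only neurons of $\mathcal J$. It cannot make a contact, because if a zero entry can win then every entry can. Since $s$ is unreliable, it can pick some $j$ at which a wrong entry can win in some training context. Applying Lemma 4(b) to both columns gives an error with probability $\Omega(1)$. Repeat, switching to (a) once it applies.

(c) Until the first special step, $\mathbf u_s$ vanishes on $\mathcal J$ and no neuron outside $\mathcal J$ is complete for $s$, so (a) applies. For each multiple $t\le m$ of $N+1$, consider the following event: the first $t$ steps are not special, the next $N$ are as in (a), and the next presents $(s,c)$ and picks $j$. Its probability is at least
$$\Big(1-\frac{|\mathcal J|+1}{m}\Big)^m\cdot\Omega(1)\cdot\frac pm=\Omega(1/m).$$
These $\Omega(m)$ events are disjoint. ■

We call the event in (c) an *aimed contact* $(s,c,j)$. A set $\mathcal J$ *covers* a state if no neuron outside it is complete for any stimulus. The state is *calm* if, in addition, the column of every unreliable stimulus vanishes on $\mathcal J$.

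**Lemma 7** *Let $\mathcal J$ be bounded and cover the state. With probability $\Omega(1)$, a calm state is reached through $O(1)$ errors, none of them a contact. From a calm state until the next special step, the state stays calm, the set of reliable stimuli is unchanged, and only reliable stimuli pick neurons of $\mathcal J$.*

*Proof:* Apply Lemma 6(b) to an unreliable stimulus with a nonzero column, as long as there is one. This takes at most $|\mathcal S|$ rounds and gives a calm state.

From a calm state, an unreliable stimulus needs a contact to pick in $\mathcal J$, so its column stays zero there. It can therefore pick a neuron outside $\mathcal J$, and without births that neuron is not complete. Reliable stimuli pick only in $\mathcal J$, where no context column is lowered, so they stay reliable. ■

We next show how synapses are erased and how solutions are built.

**Lemma 8** *Let $\mathcal J$ be bounded and cover the state.*

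*(a) Suppose the state is calm, no reliable stimulus can pick $j\in\mathcal J$, and each response is required in context $c$ by a training input of some unreliable stimulus. With probability $\Omega(1)$, within $O(m)$ steps, the chain reaches a calm state with the same reliable stimuli and $\mathbf v_{j,c}=\mathbf0$. On the way there is no birth, and no other context column of $\mathcal J$ is lowered.*

*(b) Let Assumption 1 hold. Suppose either that no stimulus is reliable, or that $U+\alpha>1$ and some stimulus is unreliable. With probability $\Omega(1)$, within $O(m)$ steps and without births, all stimulus columns and all context columns of $\mathcal J$ become zero.*

*Proof:* (a) Choose an unreliable $s$, trained in $c$, whose required response has weight in $\mathbf v_{j,c}$ no larger than that of the other response. Aim a contact $(s,c,j)$. By Lemma 7 the column does not change during the wait, so the contact is an error with probability at least $1/2$. This error leaves the state calm and affects no reliable stimulus. Repeat $N$ times.

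(b) Make the state calm. If a reliable stimulus remains, connectivity gives an unreliable $s$ and a reliable $s'$ that conflict in some context $c$. Aim a contact $(s,c,j)$ at a neuron that $s'$ can pick at that moment. The output is $y(s',c)$, so the step is an error. Afterwards every entry of $\mathbf v_{j,c}$ is at most $1-\alpha<U$. Every entry can then win, and $s'$ is unreliable.

Make the state calm again and repeat. After at most $|\mathcal S|$ rounds no stimulus is reliable. Now erase each context column of $\mathcal J$ by (a), and each stimulus column by Lemma 6(b). ■

**Lemma 9** *Let $\mathcal P$ be a family of disjoint conflict-free blocks. From the zero state, a clean state for $\mathcal P$ is reached within $O(m)$ steps with probability $\Omega(m^{-\kappa(\mathcal P)})$.*

*Proof:* Fix distinct neurons $j_G$ and let $\mathcal J$ be their set. We create the $n=\sum_G|\mathcal C(G)|$ required synapses in a fixed order.

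For the synapse of $j_G$ in context $c$, take $s\in G$ trained in $c$. This stimulus has no weight except possibly at $j_G$, which is not yet complete for it, so it is unreliable. Aim a contact $(s,c,j_G)$, obtain the correct output with probability $1/m$, consolidate, and restore calm by Lemma 7. The calming errors occur only in zero context columns: they are not contacts, and the saturated synapses of $j_G$ answer all members of $G$ correctly.

When all $n$ synapses exist, attach each remaining unreliable member of each block by an aimed contact and consolidation. The whole sequence has probability $\Omega(m^{-n})$ and ends in a clean state. There are $\Theta(m^{|\mathcal P|})$ choices of the neurons $j_G$. The corresponding events are disjoint, since the first $n$ births reveal the choice. ■

The next two lemmas give matching upper bounds. Let $\mathscr H_t$ denote the history up to time $t$.

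**Lemma 10** *Let $\sigma\le\sigma'$ be bounded stopping times, and let a synapse $f$ be absent at all times in $[\sigma,\sigma')$. On the event $\sigma<\sigma'$,*
$$P(f\text{ is present at }\sigma'\mid\mathscr H_\sigma)=O\Big(\frac1m+\frac{E[\sigma'-\sigma\mid\mathscr H_\sigma]}{m^2}\Big).$$
*In particular, from any state, a given absent synapse is born within $t$ steps with probability $O((m+t)/m^2)$.*

*Proof:* Write $f=(j,c,r)$, and fix a stimulus $s$ trained in $c$ with $y(s,c)=r$. A *visit* is a step taken from a time in $[\sigma,\sigma')$ at which $s$ picks $j$. Given the past and that a step is a visit, its context is $c$ with probability at least $p$. Since $f$ is absent, the visit is an error with probability at least $p/2$.

Cut the visits into runs, ending a run as soon as it contains $N$ consecutive errors. Each run has conditional expected length at most $N(2/p)^N$. The weight $u_s(j)$ increases only at visits, so it is zero from the end of one run to the start of the next. Each step therefore starts a run other than the first with probability at most $1/m$.

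The expected number of visits is thus $O(1+E[\sigma'-\sigma\mid\mathscr H_\sigma]/m)$. Each visit gives birth to $f$ with conditional probability at most $1/m$. Sum over $s$. ■

**Lemma 11** *Start from any state. Let $\theta$ be a bounded stopping time, let $L=m+E\theta$, and let $\mathcal F$ be a set of initially absent synapses. Suppose that, whenever $t<\theta$, each $f\in\mathcal F$ has conditional probability $\Omega(1)$ of being absent at some time in the next $O(m)$ steps. Then:*

*(a) For nonempty bounded $F\subseteq\mathcal F$, the probability that all of $F$ is present at some time $t\le\theta$ is $O(Lm^{-|F|-1})$.*

*(b) If $Z_t$ counts the synapses of $\mathcal F$ present at time $t$, then $E\sum_{t<\theta}Z_t=O(L)$.*

*Proof:* Say that $F$ is present if all its members are. Let $\nu(F)$ be the expected number of times $t\le\theta$ at which $F$ becomes present. Let $\mu(F)$ be the expected number of times $t<\theta$ at which it is present. Set $\nu(\emptyset)=1$ and $\mu(\emptyset)=E\theta$. We prove by induction on $|F|$ that
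$$\nu(F)=O(Lm^{-|F|-1}),\qquad\mu(F)=O(Lm^{-|F|}).\tag{1}$$
This holds for $F=\emptyset$. For $F\neq\emptyset$, the hypothesis bounds the expected length of each period of presence before $\theta$ by $O(m)$. Hence $\mu(F)=O(m)\,\nu(F)$.

The set $F$ can become present only through the birth of some $f\in F$ while $F\setminus\{f\}$ is present. The times $t<\theta$ at which $F\setminus\{f\}$ is present and $f$ is absent form intervals, of expected total length at most $\mu(F\setminus\{f\})$. Each interval starts when $F\setminus\{f\}$ becomes present (at time $0$ if this set is empty) or when $F$ ceases to be present. Their expected number is therefore at most $\nu(F\setminus\{f\})+\nu(F)$. Lemma 10, applied to each interval, gives
$$\nu(F)\le O(1/m)\sum_{f\in F}\Big(\nu(F\setminus\{f\})+\nu(F)+\frac{\mu(F\setminus\{f\})}{m}\Big).$$
Since $\nu(F)$ is finite, for large $m$ its contribution can be moved to the left side. The induction hypothesis now yields (1). Part (a) follows at once. Part (b) follows by summing $\mu(\{f\})$ over the $O(m)$ synapses. ■

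We also need a counting inequality. Let $\theta$ be a stopping time and $\mathcal E$ an event. Declare some times $t<\theta$ *favorable*, on the basis of $\mathscr H_t$. If $P(\mathcal E,\ \theta\le t+\ell\mid\mathscr H_t)\ge q$ at every favorable time, then
$$P(\mathcal E)\ge\frac q\ell\,E[\text{number of favorable times}].\tag{2}$$
To see this, sum over $t$ and note that at most $\ell$ times satisfy $t<\theta\le t+\ell$.

We can now prove the selection law.

**Theorem 12** *Let Assumption 1 hold and let $U+\alpha>1$. For every grouping $\mathcal P$,*
$$P(\text{the circuit learns }\mathcal P)=\Theta\big(m^{\kappa^*-\kappa(\mathcal P)}\big),$$
*and the probability of reaching a clean state for $\mathcal P$ has the same order. Moreover, $P(T=\infty)=O(1/m)$. For every $\varepsilon>0$ there is $K$ such that, for all large $m$,*
$$P\big(K^{-1}m^{\kappa^*+1}\le T\le Km^{\kappa^*+1}\big)\ge1-\varepsilon.$$

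*Proof:* Let $R$ be the largest cost of a grouping. Call a neuron *rich* if it carries at least two synapses. Let $\rho$ be the first time at which more than $R$ neurons are rich, and put
$$\theta=T\wedge\rho,\qquad L_h=m+E(\theta\wedge h).$$
Every complete neuron is rich. At a time $t<\theta$, we may therefore apply Lemma 8(b) with $\mathcal J$ consisting of the rich neurons and any one further neuron. Hence Lemma 11 applies to $\theta\wedge h$ and the set of all synapses, with constants independent of $h$.

*Upper bounds.* Learning $\mathcal P$ requires the presence of $\kappa(\mathcal P)+|\mathcal P|$ synapses, which are determined by a choice of $|\mathcal P|$ neurons. Summing Lemma 11(a) over these choices gives
$$P(T=\theta\le h,\ \mathcal P\text{ is learned})=O\big(L_hm^{-\kappa(\mathcal P)-1}\big).\tag{3}$$
Choosing instead $R+1$ neurons with two synapses each gives
$$P(\rho=\theta\le h)=O\big(L_hm^{-R-2}\big).\tag{4}$$
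Some grouping is learned whenever $T<\infty$, since conflicting reliable stimuli cannot pick the same neuron. Therefore
$$P(\theta\le h)=O\big(L_hm^{-\kappa^*-1}\big).\tag{5}$$

*Lower bound.* Call $t<\theta\wedge h$ favorable if at most $n_0$ synapses are present. By Lemma 11(b), for a large constant $n_0$ the expected number of other times $t<\theta\wedge h$ is at most $L_h/2$. The expected number of favorable times is then at least $L_h/2-m$.

At a favorable time, let $\mathcal J$ consist of all neurons carrying a synapse. Lemma 8(b) leads to the zero state, and Lemma 9 then leads to a clean state for $\mathcal P$. This takes $O(m)$ steps and has probability $\Omega(m^{-\kappa(\mathcal P)})$. Let $\mathcal E_{\mathcal P}$ be the event of reaching such a state. By (2),
$$P(\mathcal E_{\mathcal P})\ge\Omega\big(m^{-\kappa(\mathcal P)-1}\big)\,(L_h/2-m).\tag{6}$$

*Normalization.* Applying (6) to a grouping of least cost gives $L_h=O(m^{\kappa^*+1})$, uniformly in $h$. Thus $L=m+E\theta$ obeys the same bound, and $\theta$ is almost surely finite. Letting $h\to\infty$ in (5) gives the reverse bound, so $L=\Theta(m^{\kappa^*+1})$.

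Since $\kappa^*\ge1$, the term $m$ in (6) is negligible as $h\to\infty$. Equations (3), (4) and (6) now give both probability estimates for $\mathcal P$. Equation (4) also gives $P(T\neq\theta)=O(1/m)$. The upper bound on $T$ follows from Markov's inequality, and the lower bound from (5) with $L_h\le m+h$. ■

The task of [2] has *two opposite rules*: $\mathcal S$ is the disjoint union of classes $\mathcal S_+$ and $\mathcal S_-$, stimuli of one class agree in every context, and stimuli of different classes disagree in every context. For such a task, let $H_\pm$ be the bipartite graph on $\mathcal S_\pm\cup\mathcal C$ whose edges are the training inputs of that class.

**Corollary 13** *Consider a task with two opposite rules satisfying Assumption 1, and let $U+\alpha>1$. If both $H_+$ and $H_-$ are connected and remain so after the deletion of any one context, the circuit generalizes with probability $1-O(1/m)$. Otherwise it fails to generalize with probability $\Omega(1)$.*

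*Proof:* If a block meets both classes, its two parts have disjoint sets of contexts, and splitting it lowers the cost by one. We may therefore minimize the cost in each class separately.

Let $k=|\mathcal C|$, and let the graph $H$ of one class have $d$ components. By Assumption 1 it has no isolated vertex. Given a partition of the class into $b$ blocks, form the bipartite graph joining each block $G$ to $\mathcal C(G)$. It has $b+k$ vertices, $\sum_G|\mathcal C(G)|$ edges and at most $d$ components. Hence the cost is at least $k-d$, and equality forces this graph to be a forest. The partition into components of $H$ attains $k-d$.

Suppose the stated condition holds. A minimizer with $b\ge2$ would give a tree in which some context is adjacent to two blocks, and deleting that context would disconnect $H$. So $\{\mathcal S_+,\mathcal S_-\}$ is the unique minimizer. By Theorem 12, with probability $1-O(1/m)$ it is learned and no other grouping is. Every neuron that a stimulus can pick can then be picked by its whole class. Every context is trained with some reliable member of that class, so the circuit generalizes.

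If $H$ is disconnected, partition the class by components. If $H$ is connected but deleting $c$ disconnects it, split the class into two blocks whose context sets meet exactly in $c$, at cost $k-1$. Either way we obtain a minimizer with a block that misses a context. Its clean state is reached with probability $\Omega(1)$, and in that state some withheld input meets a zero column. ■

**Remark 14** *Draw every column independently and uniformly from $\{\mathbf e_1,\dots,\mathbf e_m\}$. The resulting circuit fits $\mathcal D$ and induces the grouping $\mathcal P$ with probability*
$$m(m-1)\cdots(m-|\mathcal P|+1)\;m^{-|\mathcal S|-\sum_G|\mathcal C(G)|}=\Theta\big(m^{-|\mathcal S|-\kappa(\mathcal P)}\big).$$
*Under the hypotheses of Theorem 12, Hebbian learning therefore selects groupings as this random circuit does when conditioned to fit, up to constant factors. Guessing circuits until one fits [4], [5] takes order $m^{\kappa^*+|\mathcal S|}$ guesses, compared with order $m^{\kappa^*+1}$ Hebbian steps.*

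## IV. The Generalization Test

In the test of [2], stimuli A and B follow one rule on contexts $1,\dots,4$, and C and D follow the opposite rule. The inputs A1, B4, C2 and D3 are withheld. Writing $+$ and $-$ for the responses required by the two rules, the training set is as follows.

| Stimulus | Rule | Training contexts |
|---|---|---|
| A | $+$ | 2, 3, 4 |
| B | $+$ | 1, 2, 3 |
| C | $-$ | 1, 3, 4 |
| D | $-$ | 1, 2, 4 |

Assumption 1 holds. We write $4^-$ for a synapse in context 4 with response $-$, and similarly for the other types.

When $U+\alpha\le1$, a saturated synapse still wins surely after one LTD update. A learned stimulus then stays in place for a long time and stops erasing stray synapses elsewhere. We show that these accumulate and give the remaining stimuli private neurons.

**Theorem 15** *Consider the test above.*

*(a) If $U+\alpha>1$, the circuit fails to generalize with probability $\Theta(1/m)$, and $T$ has order $m^7$ in the sense of Theorem 12.*

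*(b) If $U+\alpha\le1$, then with probability $\Omega(1)$ we have $T\le m^3$ and, from time $T$ on, one of C2 and D3 is answered correctly with probability only $1/m$.*

*Thus the probability of generalization tends to one if and only if $U+\alpha>1$.*

*Proof:* (a) There are four groupings. Merging both classes costs 6, merging just one costs 7, and merging neither costs 8. A clean state of cost 7 does not generalize. Apply Theorem 12 and Corollary 13.

(b) We pass through three stages, each of probability $\Omega(1)$. The clock is restarted and $\theta$ is redefined at each stage. Below, $\varepsilon$ is a small constant and $n_0$ a large one.

*Stage 1: A is learned.* Let $\theta$ be the first time at which a neuron carries three synapses, and let $h=\lfloor\varepsilon m^3\rfloor$. Before $\theta$ no neuron is complete and no stimulus is reliable. Lemma 8(b) therefore verifies the hypothesis of Lemma 11 for $\theta\wedge h$, and
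$$P(\theta\le h)=O\big(m\cdot(m+h)m^{-4}\big)\le1/2.$$
By Lemma 11(b), the expected number of times $t<\theta\wedge h$ with at most $n_0$ synapses is at least $h/4$. From each such time, Lemmas 8(b) and 9 reach a clean state for the single block $\{\mathrm A\}$ within $O(m)$ steps, with probability $\Omega(m^{-2})$. By (2), such a state is reached by time $h+O(m)$ with probability $\Omega(1)$. Let $i$ be its neuron.

*Stage 2: B joins A.* Call a synapse *transient* if its neuron is not $i$ and its context is 1, 2 or 3. Let $\theta$ be the first time at which

1. a birth occurs at $i$;
2. one of the three synapses of $i$ falls below $1-\alpha$; or
3. a neuron carries two transient synapses.

Since $1-\alpha\ge U$, before $\theta$ the stimulus A is reliable and picks only $i$. So no $4^+$ synapse appears elsewhere, and each other neuron carries at most two synapses. Thus B, C and D have no complete neuron, and every set containing $i$ covers the state. Also, C and D have never succeeded at $i$, so they have no weight there.

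The calming errors of Lemma 7 do not lower the synapses of $i$, because they are not contacts and B can err at $i$ only in context 1. In each of the contexts 1, 2, 3, both responses are required among B, C, D. Hence Lemma 8(a) can erase any transient synapse, and Lemma 11 applies to these synapses. We claim that
$$P(\theta\le t)=O\big((m+t)/m^2\big).\tag{7}$$
For cause 1 this is Lemma 10, and for cause 3 it is Lemma 11(a). For cause 2, a synapse of $i$ is lowered only when C or D picks $i$, which has probability at most $1/m$ per step. A lowered synapse is restored by A with probability at least $p$ per step. The expected number of lowerings is at most $t/m$, and each is followed by a second before restoration with probability at most $1/(pm)$. This proves (7).

Next count the neurons with a saturated $4^-$ synapse. Such a synapse is never lowered while A picks only $i$. As long as the count is below $m^{0.9}$, a block of $2N+1$ steps increases it, or triggers $\theta$, with probability $\Omega(1/m)$. Indeed, zero $\mathbf u_{\mathrm C}$ by Lemma 6(a), present C4, pick an uncounted neuron other than $i$, succeed, and consolidate. The success has probability at least $1/m$, since the required entry is a largest one. So the expected time until the count reaches $m^{0.9}$ or $\theta$ occurs is $O(m^{1.9})$.

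Put $h=\lfloor\varepsilon m^2\rfloor$. Call $t<\theta\wedge h$ favorable if the count is at least $m^{0.9}$ and at most $n_0$ transient synapses are present. By (7) and Markov's inequality, with probability at least $3/4$ we have $\theta>h$ and the count reaches $m^{0.9}$ by time $h/2$. With Lemma 11(b), this shows that the expected number of favorable times is $\Omega(m^2)$.

From a favorable time, let $\mathcal J$ consist of $i$ and the neurons carrying transient synapses. Make the state calm and erase those synapses. Then aim a contact $(\mathrm B,1,i)$, succeed, consolidate, and present each input of A once. This has probability $\Omega(1/m)$, takes $O(m)$ steps and triggers $\theta$. By (2), with probability $\Omega(1)$ we reach, within $O(m^2)$ steps, a state in which:

- $\mathbf u_{\mathrm A}=\mathbf u_{\mathrm B}=\mathbf e_i$, and C and D have no weight at $i$;
- the synapses of $i$ are the four $+$ synapses, all saturated;
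- all other synapses have type $4^-$, and a set $\mathcal Q$ of at least $m^{0.9}$ neurons carry saturated ones.

*Stage 3: C and D settle apart.* Let $\theta$ be the first time at which a synapse of $i$ falls below $1-\alpha$, or some neuron carries $1^-$, $2^-$ and $3^-$. Put $h=\lceil3m^{1.6}\rceil$. The first cause is bounded as in (7). For the second, apply Lemma 10 three times, for each neuron and each order of first births. This gives
$$P(\theta\le h)=O(h/m^2)+O\big(m(h/m^2)^3\big)=O(m^{-0.2}).\tag{8}$$

Before $\theta$, the stimuli A and B are reliable and pick only $i$. Outside $i$ there are only $-$ synapses, and a column that surely outputs $-$ is never lowered. Hence saturated synapses persist there, and C or D stays reliable once it is reliable. No neuron is complete for both C and D. In the next two claims, an earlier occurrence of $\theta$ is counted as part of the stated event.

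*Waiting.* Suppose $s\in\{\mathrm C,\mathrm D\}$ has no complete neuron. We claim that one appears within $m^{1.6}$ steps with probability $1-o(1)$.

Until one appears, Lemma 6(a) can be used to zero $\mathbf u_s$. Let $\mathcal Q'$ consist of the neurons of $\mathcal Q$ with a saturated $1^-$ synapse. While $|\mathcal Q'|<m^{0.45}$, a block of steps as in Stage 2, with input $(s,1)$, enlarges $\mathcal Q'$ with probability $\Omega(m^{0.9}/m^2)$. Reaching that size thus takes expected time $O(m^{1.55})$. After that, a block using the remaining training context of $s$ completes a neuron of $\mathcal Q'$ with probability $\Omega(m^{0.45}/m^2)$. This also takes expected time $O(m^{1.55})$, and Markov's inequality proves the claim.

*Capture.* Suppose $j$ is the only neuron complete for $s\in\{\mathrm C,\mathrm D\}$, and the other stimulus $s'$ of this pair is reliable or has no complete neuron. We claim that, with probability $\Omega(1)$, $s$ becomes reliable within $O(m)$ steps and without births.

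Take $\mathcal J=\{j\}$. If $s'$ is reliable, it cannot pick $j$. Otherwise we zero $\mathbf u_{s'}$ without harming $j$. While $s'$ can pick only $j$, let it err in the context whose column at $j$ is zero. Once it can pick another neuron, use Lemma 6(a).

Next, if $s$ can pick a neuron other than $j$, zero $\mathbf u_s$ by Lemma 6(a) and aim a contact at $j$. No stimulus picks $j$ during the wait, and the contact succeeds with probability at least $\delta$. Now either $s$ can pick only $j$, or $j$ is the sole positive entry of $\mathbf u_s$. Each required synapse of $j$ is the sole positive entry of its column. So $N$ successes at $j$ in each training context of $s$ have probability $\Omega(1)$, and they make $s$ reliable. This proves the claim.

Now wait until one of C and D has a complete neuron, and capture it. The other still has none, so wait for it and capture it too. After subtracting (8), we find that with probability $\Omega(1)$ all four stimuli are reliable by time $h$, and $\theta>h$.

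Let $s$ be the first stimulus captured and $j$ its neuron. Then $s$ picks only $j$. The column of $j$ for the withheld context of $s$ is zero, since a $-$ synapse there would have triggered $\theta$. No births occur once all stimuli are reliable. The withheld input is therefore answered correctly with probability $1/m$ from then on. The three stages together take at most $\varepsilon m^3+O(m^2)\le m^3$ steps. ■

## V. Conclusion

Under Assumption 1, a wide Hebbian gating circuit with $U+\alpha>1$ selects, with high probability, a grouping that minimizes the number of context synapses less the number of neurons used. The inequality says that a single LTD update makes a saturated synapse fallible. On the test of [2], it is exactly the condition for generalization with probability tending to one.

These results are asymptotic in $m$ and concern training continued until the data are fitted. They do not predict simulations with few neurons or a fixed iteration budget. The exponents also rely on the convention of [2] that the two responses compete with all $m$ neurons. For $U+\alpha\le1$ we have shown that the probability of generalization on the test stays away from one. Whether it tends to zero remains open.
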